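\documentclass{article}
\usepackage{amsmath, amsthm, amssymb, algorithm, algorithmic, fullpage, booktabs}
\usepackage[round]{natbib}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\mr}{\overline{\rho}}
\newcommand{\BR}{\textsc{BayesRegret}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Rate-Distortion Thompson Sampling:\\ A Counterexample and a Short Proof of the Repaired Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that settles for a near-optimal action should only have to pay for the information needed to find one. The main theorem of \citet{ahgv} formalizes this idea by bounding the Bayesian regret of Rate-Distortion Thompson Sampling by $\sqrt{\frac12|\mc{A}|T\mc{R}_1(D)}+T\sqrt{D}$. We show that the theorem is false as stated, already for two independent arms and two time periods, and that no constant factor restores it. We then prove the same inequality, with the same constants and for every $D\ge0$, after one change to the algorithm: the distortion threshold is updated along with the posterior. The proof takes about a page and rests on Hoeffding's lemma and a telescoping sum. It also gives a corrected guarantee for the unmodified algorithm.
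\end{abstract}

\section{Introduction}

A decision-maker with limited capacity must choose what to learn about its environment. Rate-distortion theory suggests an answer: among all targets whose expected loss is tolerable, pursue one that requires the least information. \citet{ahgv} build an account of capacity-limited learning on this principle. Their Theorem 1 concerns Rate-Distortion Thompson Sampling (RDTS), which recomputes its target in every time period. It asserts that the cost of all this learning is controlled by the information required by the first target alone.

Our aim was a simpler proof of that theorem. \textbf{The statement as printed cannot be proved, because it is false.} What we prove instead is the full inequality for a repaired algorithm, together with a weaker inequality for the original one.

We proceed in two parts. First, we give a counterexample and locate the step of the original proof that fails. The example defeats every probability-matching agent that enforces the same distortion threshold after every history, so that requirement must be dropped if the bound is to be kept. Second, we let the agent carry its distortion forward from one period to the next, and prove the bound directly. The argument uses none of the lemmas of \citet{ahgv} and does not import a bound on the information ratio. In the discussion, we compare it with the closest earlier proofs and identify the ideas it takes from them.

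\section{Capacity-Limited Multi-Armed Bandits}

In this section, we fix notation, examine RDTS with a fixed threshold, and then state the repaired result. Proofs of the two theorems appear in the appendix.

\subsection{Preliminaries}

As in \citet{ahgv}, all random variables are discrete and $[T]=\{1,\ldots,T\}$. Logarithms are natural. We write $\bP_t$, $\bE_t$, $\bH_t$, and $\bI_t$ for probability, expectation, entropy, and mutual information under the posterior given the realized history $H_t$. The only cited result needed for the main regret bound is the following.

\begin{fact}[Hoeffding's lemma; \citealp{hoeffding}]
If $Y$ takes values in $[0,1]$, then $\bE\big[e^{s(Y-\bE[Y])-s^2/8}\big]\le1$ for every real $s$.
\label{fact:hoeffding}
\end{fact}

\subsection{Problem Formulation}

An environment $\mc{E}\in\Theta$ is drawn from a prior $\eta_1$. In period $t$, the agent has seen $H_t=(A_1,R_1,\ldots,A_{t-1},R_{t-1})$ and holds the posterior $\eta_t$. It selects $A_t$ from a finite set $\mc{A}$ and receives a reward $R_t\in[0,1]$, whose conditional law depends only on $(\mc{E},A_t)$ and has mean $\mr(A_t)$.\footnote{The main text of \citet{ahgv} bounds the mean rewards. The last step of their proof, which supplies the constant $\frac12|\mc{A}|$, assumes that the rewards themselves lie in $[0,1]$.} With $A^\star$ a maximizer of $\mr$, define
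$$\BR=\bE\left[\sum_{t=1}^T\big(\mr(A^\star)-\mr(A_t)\big)\right],\qquad d(a,\mc{E})=\big(\mr(A^\star)-\mr(a)\big)^2.$$
A channel $\delta(a\mid\theta)$ generates a target action $\tA\sim\delta(\cdot\mid\mc{E})$. The rate-distortion and distortion-rate functions are\footnote{Both minima are attained. The channels form a compact set under pointwise convergence, rate and distortion are continuous by bounded convergence, and the targets $A^\star$ and a constant action are respectively feasible.}
$$\mc{R}_t(D)=\min_\delta\big\{\bI_t(\mc{E};\tA):\bE_t[d(\tA,\mc{E})]\le D\big\},\qquad \mc{D}_t(R)=\min_\delta\big\{\bE_t[d(\tA,\mc{E})]:\bI_t(\mc{E};\tA)\le R\big\}.$$

A \emph{probability-matching} agent chooses a channel $\delta_t$ as a function of $H_t$, samples $\theta_t\sim\eta_t$, and plays $A_t\sim\delta_t(\cdot\mid\theta_t)$. Its target $\tA_t\sim\delta_t(\cdot\mid\mc{E})$ is drawn with fresh randomness and appears only in the analysis. Two properties hold by construction:
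\begin{itemize}
\item[(P1)] Given $H_t$, the action $A_t$ is independent of $(\mc{E},\tA_t)$ and has the same law $\pi_t$ as $\tA_t$.
\item[(P2)] Given $(H_t,\mc{E})$, the target $\tA_t$ is independent of $(A_t,R_t)$. In particular, its law given $(H_{t+1},\mc{E})$ is still $\delta_t(\cdot\mid\mc{E})$.
\end{itemize}

\subsection{Thompson Sampling \& Fixed Thresholds}

RDTS is the probability-matching agent whose channel $\delta_t$ attains $\mc{R}_t(D)$, for one fixed $D$. Theorem 1 of \citet{ahgv} claims that, for every $D\ge0$, it satisfies
\begin{equation}
\BR\le\sqrt{\tfrac12|\mc{A}|T\mc{R}_1(D)}+T\sqrt{D}.
\label{eq:bound}
\end{equation}

\begin{example}
\label{ex}
Fix $0<2g\le\eps\le\frac12$ and let $\mc{E}=(U,V)$ be two independent fair bits. Arm $0$ pays exactly $\frac12+g$ if $U=0$ and exactly $\frac12-g$ if $U=1$. Arm $1$ is Bernoulli, with mean $\frac12$ if $V=1$ and mean $\frac12-\eps$ if $V=0$. The gaps $\mr(A^\star)-\mr(a)$ are as follows.
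\begin{center}
\begin{tabular}{ccccc}
\toprule
$(U,V)$ & $(0,0)$ & $(0,1)$ & $(1,0)$ & $(1,1)$\\
\midrule
arm $0$ & $0$ & $0$ & $0$ & $g$\\
arm $1$ & $\eps+g$ & $g$ & $\eps-g$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Take $D=g^2/4$. Under the prior, arm $0$ has expected distortion exactly $D$ and arm $1$ has more. A target of rate zero is independent of $\mc{E}$, so $\mc{R}_1(D)=0$ and the constant target $0$ is the only minimizer. RDTS therefore plays arm $0$ and learns $U$.

Suppose that $U=1$ and $t\ge2$, and write $p_t=\bP_t(V=1)$. The distortion constraint forces $g^2\,\bP_t(V=1,\tA_t=0)\le g^2/4$, and hence $\pi_t(1)\ge p_t-\frac14$. By (P1),
\begin{equation}
\bE_t\big[\mr(A^\star)-\mr(A_t)\big]\ge(\eps-g)(1-p_t)\big(p_t-\tfrac14\big).
\label{eq:lower}
\end{equation}
Since $p_2=\frac12$ and $\bP(U=1)=\frac12$, the second period alone has expected regret at least $(\eps-g)/16$. For $T=2$, $\eps=\frac12$, and $g=0.01$, this gives
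$$\BR>0.03,\qquad\text{whereas the right side of \eqref{eq:bound} equals }g=0.01.$$
\end{example}

The calculation for the second period uses only the distortion constraint, and opening with arm $1$ already costs more than $\frac14$. So the lower bound $0.03$ holds for every probability-matching agent that enforces a threshold $D\le g^2/4$ after every history, however it chooses among feasible channels. This also refutes Corollary 1 of \citet{ahgv}, which runs RDTS with $D=\mc{D}_1(R)$. For $R=10^{-4}$ we have $\mc{D}_1(R)\le g^2/4$, and the regret promised there is at most $\sqrt{2R}+g<0.025$.

The failure persists at every horizon.

\begin{theorem}
For any $T\ge2$ and any $0<D\le\frac{1}{256T}$, there is a bandit with two independent arms for which $\mc{R}_1(D)=0$ and RDTS has $\BR\ge\sqrt{T}/512$.
\label{thm:lower}
\end{theorem}

On these bandits the right side of \eqref{eq:bound} is $T\sqrt{D}$, which vanishes as $D\downarrow0$. Hence neither a constant factor nor an additional $o(\sqrt{T})$ term can correct the claim.

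The error lies in Lemma 1 of \citet{ahgv}, which implies $\bE_t[\mc{R}_{t+1}(D)]\le\mc{R}_t(D)$. Its proof applies Jensen's inequality to $\mc{R}_{t+1}$ as though it were a fixed convex function, but this function and its argument depend on the same observation. In Example~\ref{ex}, $\mc{R}_1(D)=0$. Once $U=1$ is revealed, both arms have expected distortion at least $2D$, and so $\mc{R}_2(D)>0$.

\subsection{Rate-Distortion Theory with Carried Thresholds}

A target with expected distortion $D$ today may have more than $D$ after some observations and less after others. RDTS abandons the target in the former case and pays to learn a new one. Algorithm~\ref{alg} instead asks only that the next target be as accurate as the current one, judged under the new posterior. Replacing its last assignment by $D_{t+1}=D$ gives back RDTS.

\begin{algorithm}[H]
\caption{RDTS with a Carried Threshold}
\label{alg}
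\begin{algorithmic}
\STATE {\bfseries Input:} Prior $\eta_1$, initial threshold $D_1=D\ge0$
\FOR{$t\in[T]$}
\STATE Choose any channel $\delta_t$ attaining $\mc{R}_t(D_t)$
\STATE Draw $\theta_t\sim\eta_t$ and play $A_t\sim\delta_t(\cdot\mid\theta_t)$
\STATE Receive $R_t$ and form the posterior $\eta_{t+1}$
\STATE Set $D_{t+1}=\sum_{\theta,a}\eta_{t+1}(\theta)\,\delta_t(a\mid\theta)\,d(a,\theta)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
For any prior, any $T$, and any $D\ge0$, Algorithm~\ref{alg} satisfies
$$\BR\le\sqrt{\tfrac12|\mc{A}|T\mc{R}_1(D)}+T\sqrt{D}.$$
Moreover, $\bE[d(\tA_t,\mc{E})]\le D$ for every $t\in[T]$.
\label{thm:main}
\end{theorem}

The agent still re-optimizes its target in every period and does not need to know $T$. The tolerance $D$ is now met on average over histories. When $D=0$, every $D_t$ vanishes almost surely and the two algorithms coincide, so the original claim is correct in that case. In the numerical instance of Example~\ref{ex}, $D_2$ is either $0$ or $2D$, and the agent stays with arm $0$ at a cost of $g/4$ per period.

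Since $\mc{R}_1(\mc{D}_1(R))\le R$, the guarantee can also be written in terms of a capacity $R$.

\begin{corollary}
For any $R\ge0$, Algorithm~\ref{alg} with $D=\mc{D}_1(R)$ satisfies
$$\BR\le\sqrt{\tfrac12|\mc{A}|TR}+T\sqrt{\mc{D}_1(R)}.$$
\end{corollary}

The proof of Theorem~\ref{thm:main} also identifies the term that \eqref{eq:bound} omits for the original algorithm. It is the net rate added by switching targets,
$$S=\sum_{t=1}^{T-1}\bE\big[\mc{R}_{t+1}(D)-\bI_{t+1}(\mc{E};\tA_t)\big].$$

\begin{corollary}
For any $D\ge0$, unmodified RDTS satisfies
$$\BR\le\sqrt{\tfrac12|\mc{A}|T\min\big\{\mc{R}_1(D)+S,\ \bH_1(\mc{E})\big\}}+T\sqrt{D}.$$
\label{cor:original}
\end{corollary}

On the bandits of Theorem~\ref{thm:lower}, $\bH_1(\mc{E})=\log4$ and $T\sqrt{D}\le\sqrt{T}/16$, so this bound is tight there up to a constant factor.

\section{Discussion}

We now place the proof among earlier analyses and note how far it extends.

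\subsection{Related Work on Thompson Sampling and Rate-Distortion Theory}

Information-theoretic regret bounds for Thompson Sampling originate with \citet{rvr16}, whose Proposition 3 bounds the information ratio by $\frac12|\mc{A}|$. \citet{rvr22} introduce rate-distortion bounds for a fixed satisficing target, under discounting. The closest result for changing targets is Theorem 3 of \citet{avr21}. It fixes a Lagrange multiplier, tuned to the horizon, in place of a threshold, and obtains \eqref{eq:bound} with a factor of $2$ on both terms. Our counterexample does not affect these results. We know of no earlier report of the error in \eqref{eq:bound}.

Several ingredients of our proof come from earlier work. Measuring progress by the drop in rate, and using the old target as a competitor for the new one, are the ideas of Lemmas 1 and 2 of \citet{avr21}. Comparing a Bayesian update with an exponential-weights update, built from importance-weighted estimates, is due to \citet{zl19}, who also show that centering the estimates improves constants. Our Lemma~\ref{lem} is a version of their argument in which Hoeffding's correction term yields the exact constant. Its last step is the usual proof of the Donsker--Varadhan inequality. Optimized over $\lambda$, the lemma is the bound of \citet{rvr16} for a general target, so we claim no novelty for its statement. Finally, allotting unequal distortions to different observations is familiar from conditional rate-distortion theory \citep{gray72}, and tracking an expectation constraint through an extra state variable is a known device in stochastic control \citep{bet09}.

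The simplification lies in what is no longer needed. The analysis of \citet{ahgv} uses a chain-rule identity, monotonicity and convexity of the rate-distortion function, a cumulative-information lemma, and the Cauchy--Schwarz inequality over time. It then cites the information-ratio bound, whose proof requires a decomposition of mutual information, Pinsker's inequality, and Cauchy--Schwarz over arms. The general bounds of \citet{rvr22} and \citet{avr21} likewise need a separate estimate of the information ratio. Here, a single inequality bounds the regret against the current target linearly by the drop in rate, and those drops telescope by the definition of $D_{t+1}$.

\subsection{Generalizations to Other Targets and Reward Models}

Exact minimization is needed only in the first period. Afterwards, the proof applies to any channel whose rate and distortion, under the current posterior, are no larger than those of the previous channel. In particular, it covers an agent that keeps its first target forever.

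Bounded rewards enter only through Lemma~\ref{lem}. Suppose instead, as in the appendix of \citet{ahgv}, that $x_t=\bE_t[\mr(\tA_t)-\mr(A_t)]$ obeys $x_t^2\le\overline{\Gamma}\,\bI_t(\tA_t;(A_t,R_t))$ for some $\overline{\Gamma}>0$. Since $\lambda x_t-\lambda^2\overline{\Gamma}/4\le x_t^2/\overline{\Gamma}$, the lemma and Theorem~\ref{thm:main} then hold with $\overline{\Gamma}$ in place of $\frac12|\mc{A}|$.

\subsection{Conclusion}

The prior rate-distortion function does not control the regret of RDTS in the way claimed. It does so, with exactly the proposed constants, once the threshold is carried forward with the posterior. We leave open whether $\bH_1(\mc{E})$ can be replaced by $\bH_1(A^\star)$ in Corollary~\ref{cor:original}, and we make no claim about the episodic bounds surveyed by \citet{ahgv}.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Use Example~\ref{ex} with $\eps=1/(4\sqrt{T})$ and $g=2\sqrt{D}\le\eps/2$, and condition on $U=1$. The sequence $(p_t)_{t\ge2}$ is a martingale starting at $\frac12$. Playing arm $0$ leaves it unchanged. After arm $1$ is played, Bayes' rule and $\eps\le\frac14$ give
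$$|p_{t+1}-p_t|\le\frac{p_t(1-p_t)\,\eps}{\frac12-\eps}\le\eps.$$
Martingale increments are orthogonal, so $z_t=p_t-\frac12$ has mean zero and second moment at most $T\eps^2=\frac1{16}$ for $2\le t\le T$. Therefore $(1-p_t)(p_t-\frac14)=\frac18+\frac14z_t-z_t^2$ has mean at least $\frac1{16}$. Summing \eqref{eq:lower} over these periods and multiplying by $\bP(U=1)=\frac12$, we obtain
\[\BR\ge\frac12\cdot(T-1)\cdot\frac{\eps}{2}\cdot\frac1{16}\ge\frac{T\eps}{128}=\frac{\sqrt{T}}{512}.\qedhere\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We first show that regret against the current target is paid for by a drop in that target's rate.

\begin{lemma}
For any probability-matching agent, any $t\in[T]$, and any $\lambda>0$,
$$\lambda\,\bE_t\big[\mr(\tA_t)-\mr(A_t)\big]-\frac{\lambda^2|\mc{A}|}{8}\le\bI_t(\mc{E};\tA_t)-\bE_t\big[\bI_{t+1}(\mc{E};\tA_t)\big].$$
\label{lem}
\end{lemma}

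\begin{proof}
Fix $H_t$ and discard the actions with $\pi_t(a)=0$, which only strengthens the claim. Let $m(a)=\bE_t[\mr(a)]$ and $q(a)=\bP_{t+1}(\tA_t=a)$. By (P2), the right side of the lemma equals
\begin{equation}
\bE_t\left[\log\frac{\delta_t(\tA_t\mid\mc{E})}{\pi_t(\tA_t)}-\log\frac{\delta_t(\tA_t\mid\mc{E})}{q(\tA_t)}\right]=\bE_t\left[\log\frac{q(\tA_t)}{\pi_t(\tA_t)}\right].
\label{eq:drop}
\end{equation}
For each action $a$, define the following function of $H_{t+1}$:
$$X(a)=\mathbf{1}\{A_t=a\}\left(\frac{\lambda\,(R_t-m(a))}{\pi_t(a)}-\frac{\lambda^2}{8\pi_t(a)^2}\right).$$
By (P1) and (P2), its mean given $\mc{E}$ and $\tA_t=a$ is $\lambda(\mr(a)-m(a))-\lambda^2/(8\pi_t(a))$. Also $\bE_t[m(\tA_t)]=\bE_t[\mr(A_t)]$ and $\bE_t[1/\pi_t(\tA_t)]=|\mc{A}|$. Thus the left side of the lemma equals $\bE_t[X(\tA_t)]$.

Given $A_t=a$, the reward has mean $m(a)$, so Fact~\ref{fact:hoeffding} with $s=\lambda/\pi_t(a)$ yields $\bE_t[e^{X(a)}]\le1$. Now subtract the right side of the lemma from the left, apply $y\le e^y-1$, and average over $\tA_t\sim q$ given $H_{t+1}$:
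\[\bE_t\left[X(\tA_t)-\log\frac{q(\tA_t)}{\pi_t(\tA_t)}\right]\le\bE_t\left[\frac{\pi_t(\tA_t)}{q(\tA_t)}\,e^{X(\tA_t)}\right]-1\le\sum_a\pi_t(a)\,\bE_t\big[e^{X(a)}\big]-1\le0.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (P2), $D_{t+1}=\bE_{t+1}[d(\tA_t,\mc{E})]$. Since $\delta_t$ meets the threshold $D_t$, we have $\bE[D_{t+1}]=\bE[d(\tA_t,\mc{E})]\le\bE[D_t]$. By induction $\bE[d(\tA_t,\mc{E})]\le D$, and so
\begin{equation}
\bE\big[\mr(A^\star)-\mr(\tA_t)\big]\le\sqrt{\bE[d(\tA_t,\mc{E})]}\le\sqrt{D}.
\label{eq:shortfall}
\end{equation}
The channel $\delta_t$ attains $\mc{R}_t(D_t)$ and, by the definition of $D_{t+1}$, is feasible for $\mc{R}_{t+1}(D_{t+1})$. The right side of Lemma~\ref{lem} is therefore at most $\mc{R}_t(D_t)-\bE_t[\mc{R}_{t+1}(D_{t+1})]$. In expectation, these differences telescope to at most $\mc{R}_1(D)$. Dividing by $\lambda$ and adding \eqref{eq:shortfall} for each period gives
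$$\BR\le\frac{\mc{R}_1(D)}{\lambda}+\frac{\lambda|\mc{A}|T}{8}+T\sqrt{D}.$$
The algorithm does not depend on $\lambda$, and the infimum over $\lambda>0$ is $\sqrt{\frac12|\mc{A}|T\mc{R}_1(D)}+T\sqrt{D}$.
\end{proof}

\section{Proof of Corollary~\ref{cor:original}}

\begin{proof}
RDTS satisfies \eqref{eq:shortfall} by its distortion constraint. Summing Lemma~\ref{lem} and optimizing over $\lambda$ gives
$$\BR\le\sqrt{\tfrac12|\mc{A}|TG}+T\sqrt{D},\qquad G=\sum_{t=1}^T\bE\big[\mc{R}_t(D)-\bI_{t+1}(\mc{E};\tA_t)\big].$$
Here $G\ge0$, because \eqref{eq:drop} is the mutual information $\bI_t(\tA_t;(A_t,R_t))$. Regrouping the sum shows that $G=\mc{R}_1(D)+S-\bE[\bI_{T+1}(\mc{E};\tA_T)]\le\mc{R}_1(D)+S$. Finally, (P2) and the data-processing inequality bound \eqref{eq:drop} by $\bI_t(\mc{E};(A_t,R_t))$, so the chain rule gives $G\le\bI(\mc{E};H_{T+1})\le\bH_1(\mc{E})$.
\end{proof}

\end{document}
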